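# Approximation Thresholds for Budgeted Bid Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted bid optimization, the sponsored search problem behind ground-set-cost budgeted maximum coverage (GBMC). An advertiser bids on keywords, and every query receives the largest bid among the keywords that match it. The profit and cost of a query are non-decreasing functions of this bid, called its *landscape*. The task is to maximize profit within a budget. We show how the approximability of this problem depends on the auction format. (i.) For every class of landscapes closed under scaling and truncation, we determine the approximation threshold: one algorithm attains it up to any $\varepsilon>0$, and exceeding it by any $\varepsilon>0$ is NP-hard. Unless P = NP, such a class admits an approximation scheme if and only if its payment rule is truthful up to a renaming of the bids. If the budget only has to hold in expectation, we determine the threshold for every class closed under scaling. (ii.) For click maximization in generalized second-price auctions, the threshold is $1/2$ for a hard budget and $1-1/e$ for a budget in expectation. Thus the uniform bidding algorithm of Feldman, Muthukrishnan, Pál and Stein is optimal unless P = NP. (iii.) GBMC on $n$ vertices is NP-hard to approximate within $n^{-1+\varepsilon}$, even if all vertices have cost 1.

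**Keywords** Bid optimization · Maximum coverage problem · Approximation algorithms · Hardness of approximation · Sponsored search

## 1 Introduction

In the *budgeted bid optimization problem (BBO)* we are given a maximum bid $N$, a budget $B$, and a bipartite graph between a set $K=[m]$ of keywords and a set $Q$ of $n$ queries. Every query has at least one neighbor. Each query $j$ has a *landscape* $(p_j,c_j)$, consisting of non-decreasing profit and cost functions from $[N]_0=\{0,\dots,N\}$ to $\mathbb Q_{\ge0}$, given as tables. Under a bid vector $b\in[N]_0^m$, the *participating bid* $b[j]$ of query $j$ is the largest bid on a keyword adjacent to $j$. We want to

$$\text{maximize } p(b)=\sum_{j\in Q}p_j(b[j])\quad\text{subject to}\quad c(b)=\sum_{j\in Q}c_j(b[j])\le B .$$

We assume that the zero vector is feasible. In *Soft-BBO*, a solution is a probability distribution over bid vectors, and profit and cost are measured in expectation.

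Feldman, Muthukrishnan, Pál and Stein [2] introduced this model for click maximization in generalized second-price (GSP) auctions. For a soft budget, they obtained a $(1-1/e)$-approximation by randomizing between bid vectors that are constant across keywords. Van Heuven van Staereling, de Keijzer and Schäfer [1] took up the hard budget, with arbitrary landscapes. They showed that BBO is equivalent to the *ground-set-cost budgeted maximum coverage problem (GBMC)*. This is the case $N=1$ with $p_j(0)=c_j(0)=0$, where keywords are hyperedges and queries are vertices. They gave algorithms for restricted hypergraphs, and ruled out a constant factor in general under the exponential time hypothesis (ETH).

The question that motivated [1] thus remained open: how well can an advertiser bid under a hard budget in the auctions that are actually used? Those auctions restrict the landscapes, but they do not restrict the graph. The reduction to GBMC discards the information about the payment rule. We answer the question by keeping it.

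**Example 1** The following instance, adapted from [2], shows the main obstacle. There are two queries, and each click is charged at the participating bid. Query 1 yields one click if its bid is $N$, and none otherwise. Query 2 yields one click for every positive bid. Let $B=N+1$. An advertiser who can address the queries separately bids $N$ and $1$, and obtains two clicks.

Now suppose that no part of the traffic of query 1 can be reached without placing an equally high bid on all of query 2. Reaching query 1 at all then costs $N$ on query 2. At most $1+1/N$ clicks are affordable, even if traffic is divisible. We will see that it is NP-hard to tell these two situations apart, and that obstacles of this kind determine the threshold.

**Relation to Ranked Markets** We model an auction format by the landscapes it can produce.

**Definition 1** A *class* $\mathcal L$ is a set of landscapes closed under multiplication by positive rationals. BBO($\mathcal L$) and Soft-BBO($\mathcal L$) are the problems in which all landscapes belong to $\mathcal L$. For integers $0\le l\le u\le N$, the *truncation* of a landscape to $[l,u]$ is obtained by replacing its argument $a$ with $\max\{l,\min\{a,u\}\}$. The class of all truncations of members of $\mathcal L$ is denoted by $\overline{\mathcal L}$. We call $\mathcal L$ *truncation-closed* if $\overline{\mathcal L}=\mathcal L$.

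The next definition generalizes Example 1. It involves no keywords and no graph.

**Definition 2** A *ranked market* $M$ over $\mathcal L$ consists of landscapes $(p_j,c_j)\in\mathcal L$, $j\in[J]$, with a common maximum bid $N$, ranks $r_j\in[R]$, and a rational budget $B\ge\sum_jc_j(0)$. A *profile* assigns to each $j$ a distribution $\nu_j$ on $[N]_0$. Its profit is $\sum_j\mathbb E_{\nu_j}[p_j]$ and its cost is $\sum_j\mathbb E_{\nu_j}[c_j]$. The profile is *ordered* if there are distributions $\mu_1,\dots,\mu_R$ with $\nu_j=\mu_{r_j}$ for all $j$ and

$$\max\operatorname{supp}\mu_r\le\min\operatorname{supp}\mu_{r+1}\qquad\text{for all }r<R.$$

Let $\mathrm{Free}(M)$ be the largest profit of a profile of cost at most $B$, and let $\mathrm{Ord}(M)$ be the largest profit of an ordered one. Define $\rho(\mathcal L)$ as the largest $\rho\le1$ such that $\mathrm{Ord}(M)\ge\rho\cdot\mathrm{Free}(M)$ for all ranked markets $M$ over $\mathcal L$. Define $\sigma(\mathcal L)$ in the same way, using only markets with $R=1$.

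By definition, $\rho(\overline{\mathcal L})\le\rho(\mathcal L)\le\sigma(\mathcal L)$. We say that a problem has *threshold* $\alpha$ if, for every $\varepsilon>0$, it has a polynomial-time $(\alpha-\varepsilon)$-approximation algorithm and, when $\alpha+\varepsilon\le 1$, is NP-hard to approximate within $\alpha+\varepsilon$.

**Theorem 1** *Let $\mathcal L$ be a class. Soft-BBO($\mathcal L$) has threshold $\sigma(\mathcal L)$. If $\mathcal L$ is truncation-closed, or more generally if $\rho(\overline{\mathcal L})=\rho(\mathcal L)$, then BBO($\mathcal L$) has threshold $\rho(\mathcal L)$.*

Theorem 1 follows from Theorems 2 and 4 below.

**Our Contributions** We prove the following.

1. We give one algorithm that achieves the factor $\rho(\overline{\mathcal L})-\varepsilon$ for every class $\mathcal L$ and every keyword-query graph (Section 2). It is deterministic and never exceeds the budget. It fixes a constant number of bids, caps the others, and solves a ranked market by dynamic programming.
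2. We turn every ranked market into an NP-hardness gap (Section 3). The reduction produces graphs in which either different kinds of queries can be addressed almost independently, or every bid vector behaves like an ordered profile.
3. We evaluate the thresholds of the standard auctions (Section 4). If the value of a click ranges over $[1,\kappa]$, the hard-budget threshold is $1/(1+\kappa)$ for GSP and first-price auctions, and $1/\kappa$ for Vickrey–Clarke–Groves (VCG) auctions. In the model of [2], where $\kappa=1$, the thresholds are $1/2$ for a hard budget and $1-1/e$ for a soft one. We also show that, unless P = NP, the truthful classes are the only truncation-closed classes with a polynomial-time approximation scheme (PTAS).
4. We show that GBMC is NP-hard to approximate within $n^{-1+\varepsilon}$, even with unit costs (Section 5). The factor $1/n$ is trivial. For hyperedges of unbounded size, this gives a negative answer to the question in [1] of whether uniform costs help.

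In particular, making the budget hard in a GSP auction only lowers the threshold from $1-1/e$ to $1/2$. Dropping the assumptions on the landscapes rules out a constant factor for either kind of budget, as the VCG thresholds for large $\kappa$ show.

**Related Work** Feldman et al. [2] proved that $1-1/e$ is tight *for uniform strategies*, and that $1/2$ is tight for strategies that randomize between one uniform bid and zero. Our evaluation of $\rho$ and $\sigma$ for GSP builds on their arguments. For general algorithms they proved NP-hardness, and $(1-1/e+\varepsilon)$-inapproximability when clicks have weights. We know of no earlier result that excludes a PTAS for their unweighted problem. Even-Dar et al. [3] prove hardness results for a related broad-match model with query-dependent values. That VCG payments make bidding easy under a soft budget was observed in [2]. Aggarwal, Badanidiyuru and Mehta [4] show that a natural bidding formula is optimal exactly in truthful auctions. Theorem 7 is a counterpart for all polynomial-time algorithms.

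For first-price landscapes, the Lagrangian relaxation of Soft-BBO is a mirror image of unit-demand pricing with min-buying customers. Hardness results for that problem [5–7] also show that a uniform solution is difficult to improve on, though not with the exact constants needed here. Theorem 1 has the same form as Raghavendra's theorem for constraint satisfaction [8], in that every gap instance yields a hardness result. Our reduction starts from Label Cover.

We use partial enumeration as in [9], and standard knapsack techniques [10]. The random subsets of labels in Section 3 are related to Feige's partition systems [11]. The amplification in Section 5 follows Zuckerman's treatment of Max Clique [12].

**Preliminaries** We write $[a]=\{1,\dots,a\}$. We need three simple facts.

First, splitting a landscape of a ranked market into scaled copies of the same rank, with factors summing to 1, changes neither $\mathrm{Free}$ nor $\mathrm{Ord}$. Since $\mathrm{Free}(M)$ is the value of a rational linear program, we may therefore assume that it is attained by deterministic bids $t_1,\dots,t_J$. We call these bids *targets*.

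Second, the ordered profiles form a finite union of polytopes. By compactness, $\mathrm{Ord}(M)$ is attained and is right-continuous in the budget.

Third, two distributions $\mu,\nu$ on $[N]_0$ are *$\delta$-close* if their distribution functions differ by at most $\delta$ everywhere. For non-negative, non-decreasing $g$, summation by parts then gives

$$|\mathbb E_\mu[g]-\mathbb E_\nu[g]|\le\delta\,g(N).\tag{1}$$

## 2 BBO with Ordered Bids

This section contains the algorithmic half of Theorem 1.

**Theorem 2** *For every class $\mathcal L$ and every $\varepsilon>0$, BBO($\mathcal L$) has a polynomial-time $(\rho(\overline{\mathcal L})-\varepsilon)$-approximation algorithm, and Soft-BBO($\mathcal L$) has a polynomial-time $\sigma(\mathcal L)$-approximation algorithm. Neither algorithm depends on $\mathcal L$.*

In Section 2.1 we find deterministic bids for ranked markets in which no single rank matters much. In Section 2.2 we reduce BBO to that case.

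### 2.1 Ranked Markets with Small Ranks

Let $P_r$ and $C_r$ be the sums of the profit and cost functions of rank $r$.

**Lemma 3** *Let $M$ be a ranked market with $P_r(N)-P_r(0)\le\tau$ for all $r\in[R]$. In polynomial time one can find bids $y_1\le\dots\le y_R$ with*

$$\sum_rC_r(y_r)\le B\qquad\text{and}\qquad\sum_rP_r(y_r)\ge\mathrm{Ord}(M)-2\tau.$$

*Proof* If $\tau=0$, take $y=0$. Otherwise, let $S_1,\dots,S_R$ be the supports of the distributions in an optimal ordered profile. Consider the linear program that chooses a distribution on each $S_r$ so as to maximize profit within the budget. All its solutions are ordered, and its value is $\mathrm{Ord}(M)$.

The program has $R+1$ constraints besides non-negativity. Hence an optimal vertex has at most $R+1$ positive variables, and at most one of its distributions is not a point mass. Replace that distribution with the smallest bid in its support. The cost does not increase, and the profit drops by at most $\tau$. Thus some feasible non-decreasing sequence has profit at least $\mathrm{Ord}(M)-\tau$.

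To find a comparable sequence, set $w_r(a)=\lfloor R(P_r(a)-P_r(0))/\tau\rfloor\in[R]_0$. For $z\in[R^2]_0$, let $D(r,a,z)$ be the least cost of a sequence $y_1\le\dots\le y_r=a$ with $\sum_{s\le r}w_s(y_s)=z$. Then

$$D(r,a,z)=C_r(a)+\min_{a'\le a}D(r-1,a',z-w_r(a)),$$

where $D(0,0,0)=0$ and all other boundary values are infinite. Output a sequence attaining the largest $z$ with $\min_aD(R,a,z)\le B$. Rounding loses at most $\tau/R$ per rank, and so at most $\tau$ in total. $\square$

### 2.2 Proof of Theorem 2

For a bid vector $g$, define

$$\mathrm{gain}_g(i,a)=\sum_{j\text{ adjacent to }i}\big(p_j(\max\{g[j],a\})-p_j(g[j])\big).$$

This is the profit gained by raising the bid on keyword $i$ to at least $a$. It is non-decreasing in $a$ and vanishes for $a\le g_i$.

Let $k=\lceil2/\varepsilon\rceil$. Algorithm $\mathcal A$ tries every feasible bid vector $g$ with fewer than $k$ non-zero entries, and every $\tau$ of the form $\mathrm{gain}_g(i,a)$. For each pair $(g,\tau)$ it does the following.

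1. Give keyword $i$ the *cap* $u_i=\max\{a\in[N]_0:\mathrm{gain}_g(i,a)\le\tau\}$. Renumber the keywords so that $u_1\le\dots\le u_m$.
2. Form a ranked market $M$ with budget $B$ and $R=m$. The rank $r_j$ of query $j$ is the largest index of an adjacent keyword. Its landscape is the truncation of $(p_j,c_j)$ to the interval from $g[j]$ to $u_{r_j}$.
3. Apply Lemma 3 to $M$ and $\tau$, and set $b_i=\max\{g_i,\min\{y_i,u_i\}\}$ for all $i$.

The algorithm returns the most profitable vector $b$ that it finds. For fixed $\varepsilon$ it runs in polynomial time.

The steps are well defined. We have $g_i\le u_i$ for all $i$, and hence $g[j]\le u_{r_j}$. All queries of rank $i$ are adjacent to keyword $i$, so in $M$,

$$P_i(N)-P_i(0)\le\mathrm{gain}_g(i,u_i)\le\tau.$$

Since both $y_i$ and $u_i$ are non-decreasing in $i$, so is $\min\{y_i,u_i\}$. It follows that

$$b[j]=\max\{g[j],\min\{y_{r_j},u_{r_j}\}\}.$$

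Therefore $b$ has exactly the profit and cost that $y$ has in $M$. In particular, $b$ is feasible and $p(b)\ge\mathrm{Ord}(M)-2\tau$.

It remains to exhibit a good pair $(g,\tau)$. Let $b^*$ be optimal, with profit $\mathrm{OPT}$. Starting from $g=0$, repeat the following $k$ times: choose $i$ maximizing $\mathrm{gain}_g(i,b_i^*)$, and set $g_i=b_i^*$. We always have $g\le b^*$, so the $k$ gains sum to at most $\mathrm{OPT}$. Let $\tau\le\mathrm{OPT}/k$ be the smallest of them, and let $g$ be the vector just before the corresponding step. The algorithm tries this pair.

For this pair, $g_i\le b_i^*\le u_i$ for all $i$. Hence $g[j]\le b^*[j]\le u_{r_j}$ for every query $j$, so truncation does not affect the bids $b^*[j]$. This gives $\mathrm{Free}(M)\ge\mathrm{OPT}$. As $M$ is a ranked market over $\overline{\mathcal L}$,

$$p(b)\ge\rho(\overline{\mathcal L})\,\mathrm{Free}(M)-2\tau\ge(\rho(\overline{\mathcal L})-\varepsilon)\,\mathrm{OPT}.$$

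For Soft-BBO we use the algorithm of [2]. Let $M$ consist of the given landscapes and budget, with a single rank. Its ordered profiles correspond to distributions over constant bid vectors, and the best one is found by linear programming. Every solution of Soft-BBO induces a profile with the same profit and cost. Thus $\mathrm{Ord}(M)\ge\sigma(\mathcal L)\,\mathrm{Free}(M)\ge\sigma(\mathcal L)\,\mathrm{OPT}$. $\square$

## 3 Hardness of BBO

We now prove the hardness half of Theorem 1. It needs no assumption about truncation.

**Theorem 4** *Let $\mathcal L$ be a class and let $\alpha\le1$. If $\alpha>\rho(\mathcal L)$, then BBO($\mathcal L$) is NP-hard to approximate within $\alpha$. If $\alpha>\sigma(\mathcal L)$, the same holds for Soft-BBO($\mathcal L$).*

We construct the graph in Section 3.1 and add the landscapes in Section 3.2.

### 3.1 Graphs that Enforce an Order

A *Label Cover* instance consists of a bipartite graph $(U\cup V,F)$, an alphabet $\Sigma$, and a map $\varphi_e:\Sigma\to\Sigma$ for every edge $e$. A labeling satisfies $e=(u,v)$ if $\varphi_e$ maps the label of $u$ to the label of $v$. We use the following consequence of the PCP theorem [13] and parallel repetition [14]; see [11] for the degree bound. For every $\gamma>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (*yes-instances*) from instances in which every labeling satisfies at most a $\gamma$ fraction of the edges (*no-instances*). This holds with the alphabet size and maximum degree bounded in terms of $\gamma$.

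**Lemma 5** *Fix $N$, targets $t_1,\dots,t_J\in[N]_0$, ranks $r_1,\dots,r_J\in[R]$, and $\delta\in(0,1)$. For some $\gamma>0$, there is a polynomial-time reduction from Label Cover to keyword-query graphs with $Q=Q_1\,\dot\cup\cdots\dot\cup\,Q_J$, in which the queries have bounded degree and the following holds. Let $\nu_j^b$ be the distribution of the participating bid of a uniformly random query in $Q_j$ under $b$.*

1. *For a yes-instance, there is a bid vector under which, for every $j$, all queries in $Q_j$ receive a bid of at least $t_j$, and all but a $\delta$ fraction receive exactly $t_j$.*
2. *For a no-instance and any bid vector $b$, there is an ordered profile $(\nu_j)$ such that $\nu_j$ and $\nu_j^b$ are $\delta$-close for all $j$.*

*Proof* Let $\eta=\delta/3$. Choose positive integers $k$, $s$, $h$, in this order, such that

$$(1-\eta)^k\le\eta,\qquad k^R/s\le\delta,\qquad(1-1/s)^h\le\eta.$$

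Set $\gamma=\eta/h$.

*Construction.* The keywords are the triples $(j,u,x)\in[J]\times U\times\Sigma$. The keyword $(j,u,x)$ *claims* the pair $(v,y)\in V\times\Sigma$ if there is an edge $e=(u,v)$ with $\varphi_e(x)=y$.

A *probe* is a pair $\omega=(e,f)$, where $e=(u,v)\in F$ and $f:\Sigma\to[s]$. It *sees* all keywords that claim a pair $(v,y)$ with $f(y)=1$, whatever their first coordinate.

The set $Q_j$ has one query for every sequence of $k^{r_j-1}$ probes. This query is adjacent to all keywords seen by its probes. It is also adjacent to its *own* keywords $(j,u,x)$, $x\in\Sigma$, where $(u,v)$ is the edge of its first probe. All parameters are constants, so the graph has polynomial size and the queries have bounded degree. The probes of a uniformly random query in $Q_j$ are independent and uniform.

*Yes-instances.* Let $(x_u),(y_v)$ be a labeling that satisfies all edges. Bid $t_j$ on $(j,u,x_u)$ for all $j$ and $u$, and bid $0$ elsewhere. The largest bid on the own keywords of a query in $Q_j$ is $t_j$.

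A keyword with a positive bid only claims pairs of the form $(v,y_v)$. So a probe sees a positive bid only if $f(y_v)=1$, which has probability $1/s$. A union bound over the at most $k^R$ probes of a query proves the first statement.

*No-instances.* Fix any bid vector $b$. Let $\beta(v,y)$ be the largest bid on a keyword that claims $(v,y)$, and let $\beta(\omega)$ be the largest bid seen by the probe $\omega$. Empty maxima are $0$. We first show that own keywords rarely affect the participating bid.

Random labels on $V$ satisfy a $1/|\Sigma|$ fraction of the edges in expectation, so $|\Sigma|\ge1/\gamma\ge h$. For $v\in V$, let $L_v$ consist of $h$ labels $y$ with the largest values $\beta(v,y)$, with ties broken arbitrarily. Fix $j$. For $u\in U$, let $x_u$ be a label $x$ that maximizes the bid on $(j,u,x)$.

Choose a random query in $Q_j$, and let $\omega_1=(e,f)$ with $e=(u,v)$ be its first probe. There are two bad events.

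- We have $\varphi_e(x_u)\in L_v$. For each $i\in[h]$, labeling every $u$ by $x_u$ and every $v$ by the $i$th element of $L_v$ satisfies at most a $\gamma$ fraction of the edges. So this event has probability at most $h\gamma=\eta$.
- No $y\in L_v$ has $f(y)=1$. This event has probability $(1-1/s)^h\le\eta$.

If neither occurs, take $y\in L_v$ with $f(y)=1$. The bid on every own keyword is then at most

$$b_{(j,u,x_u)}\le\beta(v,\varphi_e(x_u))\le\beta(v,y)\le\beta(\omega_1).$$

Hence, with probability at least $1-2\eta$, the participating bid equals the largest bid seen by the probes of the query. Let $G$ be the distribution function of $\beta(\omega)$ for a uniform probe $\omega$, and put $G_r(a)=G(a)^{k^{r-1}}$. Note that $G$ does not depend on $j$. We have shown that $\nu_j^b$ is $2\eta$-close to the distribution with distribution function $G_{r_j}$.

It remains to round these distributions to ordered ones. Define $\psi:[0,1]\to[0,1]$ by

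$$\psi(z)=\begin{cases}0&\text{if }z\le\eta,\\ z&\text{if }\eta<z<1-\eta,\\ 1&\text{if }z\ge1-\eta.\end{cases}$$

The function $\psi$ is non-decreasing, with $\psi(1)=1$ and $|\psi(z)-z|\le\eta$. So $\psi\circ G_r$ is the distribution function of a distribution $\mu_r$ on $[N]_0$, and $\mu_{r_j}$ is $3\eta$-close to $\nu_j^b$.

Suppose that $r<R$ and that $\mu_r$ has mass above $a$. Then $G_r(a)<1-\eta$, and so $G_{r+1}(a)=G_r(a)^k\le\eta$. Thus all the mass of $\mu_{r+1}$ lies above $a$. This proves $\max\operatorname{supp}\mu_r\le\min\operatorname{supp}\mu_{r+1}$. $\square$

### 3.2 Proof of Theorem 4

Let $\alpha>\rho(\mathcal L)$. Fix a ranked market $M$ over $\mathcal L$ with budget $B$ and $\mathrm{Ord}(M)<\alpha\,\mathrm{Free}(M)$. We may assume that $\mathrm{Free}(M)$ is attained by targets $t_j$. Let $W=\sum_j(p_j(N)+c_j(N))$, and let $M_\delta$ be $M$ with budget $B+2\delta W$. By right-continuity, there is a rational $\delta\in(0,1)$ with

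$$\mathrm{Ord}(M_\delta)+\delta W<\alpha\,\mathrm{Free}(M).\tag{2}$$

Apply Lemma 5 to these targets and ranks and to $\delta$. Give every query in $Q_j$ the landscape $(p_j,c_j)/|Q_j|$, which belongs to $\mathcal L$. Set the budget to $B+\delta W$. A bid vector $b$ then has the same profit and cost as the profile $(\nu_j^b)$ has in $M$.

For a yes-instance, the bid vector of Lemma 5 costs at most $\sum_jc_j(t_j)+\delta W\le B+\delta W$. Its profit is at least $\mathrm{Free}(M)$.

For a no-instance, let $b$ be feasible. By (1), the ordered profile of Lemma 5 costs at most $B+2\delta W$ and has profit at least $p(b)-\delta W$. Hence $p(b)\le\mathrm{Ord}(M_\delta)+\delta W$. By (2), an $\alpha$-approximation algorithm distinguishes the two cases.

If $\alpha>\sigma(\mathcal L)$, we can choose $M$ with a single rank. The ordered profiles then form a convex set. Given a distribution over bid vectors, average the ordered profiles associated with them. The bound for no-instances now holds for every distribution of expected cost at most $B+\delta W$, which proves the claim for Soft-BBO. $\square$

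The hardness does not rely on large keywords. If we first replace the Label Cover instance with many disjoint copies, every keyword is adjacent to an arbitrarily small fraction of each $Q_j$.

## 4 BBO with Standard Payment Rules

Fix a rational $\kappa\ge1$. In the following classes, a query has a non-decreasing click function $x$ with $x(0)=0$, a value per click $\lambda\in[1,\kappa]$, and profit $p=\lambda x$. We write $\Delta g(a)=g(a)-g(a-1)$.

- In $\mathrm{GSP}_\kappa$, the query has a set of slot prices $A\subseteq[N]_0$ with $0\in A$. Let $\pi(a)$ be the largest price in $A$ that is at most $a$. Then $x(a)=x(\pi(a))$ and $c(a)=\pi(a)x(a)$. For $\kappa=1$ this is the model of [2], with integer bids.
- The first-price class $\mathrm{FP}_\kappa\subseteq\mathrm{GSP}_\kappa$ is the case $A=[N]_0$, so that $c(a)=a\,x(a)$.
- In $\mathrm{VCG}_\kappa$, each additional click costs the smallest bid that wins it. That is, $c(0)=0$ and $\Delta c(a)=a\,\Delta x(a)$.

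**Theorem 6**

1. *BBO($\mathrm{GSP}_\kappa$) and BBO($\mathrm{FP}_\kappa$) have threshold $1/(1+\kappa)$.*
2. *Soft-BBO($\mathrm{GSP}_1$) and Soft-BBO($\mathrm{FP}_1$) have threshold $1-1/e$.*
3. *BBO($\mathrm{VCG}_\kappa$) and Soft-BBO($\mathrm{VCG}_\kappa$) have threshold $1/\kappa$.*

We call a class *truthful* if any two of its landscapes $(p,c)$ and $(p',c')$ with the same maximum bid $N$, not necessarily distinct, satisfy

$$\Delta c(a)\,\Delta p'(a')\le\Delta c'(a')\,\Delta p(a)\qquad\text{for all }1\le a\le a'\le N.\tag{3}$$

Equivalently, for non-zero increments, the marginal price $\Delta c(a)/\Delta p(a)\in[0,\infty]$ is the same for all landscapes with maximum bid $N$ and is non-decreasing in $a$. If each bid is renamed by its marginal price, this is Myerson's payment rule [15] for bids per unit of profit. For example, $\mathrm{VCG}_1$ is truthful.

**Theorem 7** *If a class $\mathcal L$ is truthful, then $\rho(\overline{\mathcal L})=1$ and BBO($\mathcal L$) has a PTAS. If $\mathcal L$ is truncation-closed and not truthful, then neither BBO($\mathcal L$) nor Soft-BBO($\mathcal L$) has a PTAS unless P = NP.*

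We start with Theorem 7, which is used in the proof of Theorem 6.

### 4.1 Proof of Theorem 7

Truncation only replaces some increments $(\Delta p(a),\Delta c(a))$ with $(0,0)$, so it preserves (3). Let $M$ be a ranked market over a truthful class. Regard each non-zero increment $(j,a)$ as a knapsack item with profit $\Delta p_j(a)$ and size $\Delta c_j(a)$, and let the capacity be $B-\sum_jc_j(0)$. A profile packs the fraction $\nu_j(\{a,\dots,N\})$ of item $(j,a)$. So $\mathrm{Free}(M)-\sum_jp_j(0)$ is at most the fractional knapsack optimum.

By (3), that optimum is attained by packing the items in order of increasing $a$, with ties broken in any way. For each $a$, we process the ranks from highest to lowest, and pack the items of one rank at equal rates. The result is a profile in which one rank mixes two bids $a-1$ and $a$, all lower ranks bid $a-1$, and all higher ranks bid $a$. This profile is ordered. Hence $\rho(\overline{\mathcal L})=1$, and Theorem 2 gives a PTAS.

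Now let $\mathcal L$ be truncation-closed, and suppose that (3) fails for $(p,c)$, $(p',c')$ and $a\le a'$. Abbreviate the four increments by $\Delta p,\Delta c,\Delta p',\Delta c'$. Then $\Delta c\,\Delta p'>\Delta c'\,\Delta p$, and in particular $\Delta c>0$ and $\Delta p'>0$. Truncate the two landscapes to $[a-1,a]$ and $[a'-1,a']$, respectively. Let $M$ consist of these truncations, with a single rank and with a budget that exceeds the cost of bidding $0$ by $(\Delta c+\Delta c')/2$.

A profile buys the two increments with some probabilities $z$ and $z'$. Consider an optimal ordered profile. It has $z'\le z$, so the budget forces $z'\le1/2$. It also has $z>0$, because mixing the bids $0$ and $N$ equally is feasible and better than bidding $0$.

For small $\xi>0$, we can therefore lower $z$ by $\xi\,\Delta c'$ and raise $z'$ by $\xi\,\Delta c$. This gives a profile with the same cost and larger profit. Thus $\mathrm{Ord}(M)<\mathrm{Free}(M)$, so $\rho(\mathcal L)\le\sigma(\mathcal L)<1$, and Theorem 4 applies. $\square$

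### 4.2 Proof of Theorem 6

The main step extends the single-bid argument of [2] to ranks, values and truncations.

**Lemma 8** $\rho(\overline{\mathrm{GSP}_\kappa})\ge1/(1+\kappa)$.

*Proof* Let $M$ be a ranked market whose $j$th landscape is a $\mathrm{GSP}_\kappa$ landscape truncated to $[l_j,u_j]$. We use $p_j,c_j,x_j,\pi_j$ for the functions before truncation. We may assume that $\mathrm{Free}(M)>0$ is attained by targets $t_j\in[l_j,u_j]$. Put $T=\mathrm{Free}(M)/(1+\kappa)$.

Let $\theta\in[N]_0$ be the smallest bid such that the queries with $\pi_j(t_j)\le\theta$ contribute at least $T$ to $\mathrm{Free}(M)$. Let $H=\{j:\pi_j(t_j)\ge\theta\}$. By minimality of $\theta$, the queries in $H$ contribute at least $\kappa T$. A click is worth at most $\kappa$, so

$$\sum_{j\in H}x_j(t_j)\ge T.\tag{4}$$

Consider bidding $\theta$ on every rank. If $\pi_j(t_j)\le\theta$, then the truncated bid on $j$ is at least $\min\{\theta,u_j\}\ge\pi_j(t_j)$, and so it earns at least $p_j(t_j)$. The total profit is thus at least $T$. If the cost is at most $B$, we are done.

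Otherwise $\theta>0$. Start with all bids at $0$, and move probability continuously from $0$ to $\theta$, one rank at a time, beginning with the highest. All profiles along the way are ordered, and one of them costs exactly $B$. Let $X$ be its expected number of clicks.

In this profile, every truncated bid $a$ on query $j$ satisfies $a\le\theta$ or $a=l_j\le t_j$. In both cases,

$$c_j(a)-\theta x_j(a)=(\pi_j(a)-\theta)\,x_j(a)\le\max\{\pi_j(t_j)-\theta,0\}\,x_j(t_j).$$

Taking expectations, summing over $j$ and using (4), we obtain

$$B-\theta X\le\sum_{j\in H}\big(c_j(t_j)-\theta x_j(t_j)\big)\le B-\theta T.$$

So $X\ge T$. A click is worth at least 1, and hence $\mathrm{Ord}(M)\ge T$. $\square$

The next lemma is essentially Theorem 3 of [2]. A proof in our notation is given in Appendix A.

**Lemma 9** $\sigma(\mathrm{GSP}_1)=\sigma(\mathrm{FP}_1)=1-1/e$.

For the first statement of Theorem 6, take the market of Example 1. Give query 1 rank 1 and value $\kappa$, and give query 2 rank 2 and value 1. This is a market over $\mathrm{FP}_\kappa$ with $\mathrm{Free}(M)=1+\kappa$. An ordered profile that bids $N$ on query 1 with positive probability always bids $N$ on query 2, which leaves a budget of 1. Hence $\mathrm{Ord}(M)\le1+\kappa/N$. Letting $N\to\infty$ gives $\rho(\mathrm{FP}_\kappa)\le1/(1+\kappa)$. By Lemma 8, both classes and their closures under truncation have $\rho=1/(1+\kappa)$, and Theorem 1 applies.

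The second statement follows from Lemma 9 and Theorem 1.

For the third, consider a ranked market $M$ over $\overline{\mathrm{VCG}_\kappa}$. Theorem 7, applied with clicks in place of profit, gives an ordered profile that has the most clicks among all feasible profiles. Its profit is at least $\mathrm{Free}(M)/\kappa$. Thus $\rho(\overline{\mathrm{VCG}_\kappa})\ge1/\kappa$.

Conversely, let $N=B=R=1$. Take one query with one click of value $\kappa$, and one query with $w$ clicks of value 1. Then $\mathrm{Free}(M)=\kappa$, while $\mathrm{Ord}(M)=(w+\kappa)/(w+1)$ tends to 1 as $w\to\infty$. So $\sigma(\mathrm{VCG}_\kappa)\le1/\kappa$, and Theorem 1 completes the proof. $\square$

## 5 GBMC with Uniform Costs

We return to GBMC, where one selects hyperedges and both profit and cost are summed over the covered vertices. The most profitable affordable hyperedge is a $1/n$-approximation, since it is worth at least as much as any single vertex covered by the optimum. The exponent in this bound cannot be improved.

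**Theorem 10** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate GBMC on $n$ vertices within $n^{-1+\varepsilon}$, even if all costs are 1 and all profits are 0 or 1.*

We use the following consequence of Zuckerman's linear-degree extractors [12]. For every $\eta\in(0,1)$ and all large $\ell$, there is a polynomial-time computable map $E:\{0,1\}^\ell\times[D]\to\{0,1\}^{\ell'}$, with $D=O_\eta(\ell)$ and $\ell'\ge\eta\ell/2$, such that $|E(X\times[D])|\ge2^{\ell'}/2$ whenever $|X|\ge2^{\eta\ell}$.

*Proof* The reduction has three steps.

**Step 1: A constant gap.** Apply Lemma 5 with $N=1$, targets $(1,0)$, ranks $(1,2)$ and $\delta=1/8$. A bid vector is now a set of keywords, which *covers* the adjacent queries. Let $d$ be the constant that bounds the degree of the queries.

For a yes-instance, some set $S^*$ covers all of $Q_1$ and at most $1/8$ of $Q_2$. For a no-instance, every set that covers more than $1/8$ of $Q_1$ covers at least $7/8$ of $Q_2$. Indeed, the associated ordered profile has $\mu_1(1)>0$, and hence $\mu_2(1)=1$.

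**Step 2: Amplification.** We may assume that $|Q|$ is large. Let $\eta=\varepsilon/2$, $\ell=\lceil(2/\eta)\log_2|Q|\rceil$ and $L=2^\ell$. Then $2^{\ell'}\ge|Q_1|$ and $L\ge|Q_2|$. Map $\{0,1\}^{\ell'}$ onto $Q_1$ by reducing modulo $|Q_1|$. Each query has at most $2\cdot2^{\ell'}/|Q_1|$ preimages.

For $z\in\{0,1\}^\ell$, let $\Gamma(z)\subseteq Q_1$ be the image of $E(\{z\}\times[D])$. If $|X|\ge L^\eta$, then the sets $\Gamma(z)$ with $z\in X$ together contain at least $1/4$ of $Q_1$.

**Step 3: The hypergraph.** Create a vertex of profit 1 for each $z\in\{0,1\}^\ell$. Create $\lceil2L/|Q_2|\rceil$ copies of each query in $Q_2$, as vertices of profit 0. The total number $W$ of copies lies between $2L$ and $3L$, so $n\le4L$. All vertices have cost 1, and the budget is $L+W/8$.

For each $z$ and each way of choosing one adjacent keyword for every query in $\Gamma(z)$, create a hyperedge. It consists of $z$ and all copies of the queries in $Q_2$ that the chosen keywords cover. There are at most $Ld^D=L^{O(1)}$ hyperedges, so the reduction takes polynomial time.

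For a yes-instance, select for every $z$ a hyperedge whose keywords lie in $S^*$. This solution is feasible and has profit $L$.

For a no-instance, consider a feasible solution, and let $S$ be the set of keywords used in its hyperedges. The solution covers at most $L+W/8\le5W/8$ copies, so $S$ covers at most $5/8$ of $Q_2$. By Step 1, it covers at most $1/8$ of $Q_1$. But $S$ covers $\Gamma(z)$ for every covered vertex $z$. By Step 2, the profit is less than $L^\eta$.

The ratio between the two cases is at most $L^{\eta-1}\le(n/4)^{\eta-1}$, which is less than $n^{-1+\varepsilon}$ for large $n$. $\square$

## 6 Discussion

Theorem 10 is tight in the number of vertices, but its instances have many more hyperedges than vertices. Since a single hyperedge is also a $1/m$-approximation, one may ask about the dependence on the number $m$ of hyperedges. Under a stronger assumption, this factor is essentially optimal too. The proof is a sampling argument in the style of randomized graph products [17]. A bound of the same kind follows from the hardness of bicliques under the small set expansion hypothesis [18].

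**Proposition 11** *Assume that ETH holds for randomized algorithms. Then for every $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates GBMC within $(n+m)^{-1+\varepsilon}$.*

*Proof* By Manurangsi's reduction [16], under this assumption no randomized polynomial-time algorithm distinguishes the following two cases for a graph $H$ on $s$ vertices and an integer $k\ge2$. Either $H$ has a $k$-clique, or every $k$ vertices span at most $o(1)\binom k2$ edges, as $s\to\infty$. We may assume that $H$ has at least $\binom k2$ edges.

Fix an integer $h>3/\varepsilon$, and choose a dyadic rational $\theta$ with $s^{-2}\le\theta^k\le s^{-1}$. Sample $s^h$ independent sets $Z_i\subseteq V(H)$, each omitting every vertex independently with probability $\theta$. The GBMC instance has a vertex of cost 1 and profit 0 for every edge of $H$. Hyperedge $i$ consists of the edges of $H$ that meet $Z_i$, together with a private vertex of cost 0 and profit 1. The budget is $|E(H)|-\binom k2$. Note that $n+m\le3s^h$.

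If $H$ has a $k$-clique, then with high probability at least $s^{h-2}/2$ of the sets $Z_i$ avoid it. Their hyperedges form a feasible solution.

In the other case, averaging shows that for large $s$, any set of at most $hk$ vertices spans fewer than $\binom k2$ edges. A feasible solution leaves at least $\binom k2$ edges uncovered, so its sets $Z_i$ all avoid a common set of $hk$ vertices. A fixed set of this size is avoided by $Z_i$ with probability at most $s^{-h}$. It is therefore avoided by $s$ or more of the $Z_i$ with probability at most $\binom{s^h}{s}s^{-hs}\le1/s!$. By a union bound over at most $2^s$ sets, the optimum is less than $s$ with high probability.

The ratio between the two cases is at most $2s^{3-h}$, which is less than $(3s^h)^{-1+\varepsilon}$ for large $s$. $\square$

Two questions about BBO remain. First, for a class with $\rho(\overline{\mathcal L})<\rho(\mathcal L)$, Theorems 2 and 4 only place the best hard-budget factor between these two numbers. Second, the query degree in our hard instances is a constant that grows as the factor approaches the threshold. It would be interesting to know the GSP thresholds when every query matches only two or three keywords.

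## Appendix A Proof of Lemma 9

We follow [2]. Since $\mathrm{FP}_1\subseteq\mathrm{GSP}_1$, it suffices to bound $\sigma(\mathrm{GSP}_1)$ from below and $\sigma(\mathrm{FP}_1)$ from above.

Let $M$ be a market over $\mathrm{GSP}_1$ with a single rank and with targets $t_j$, scaled so that $\mathrm{Free}(M)=1$. For $z\in(0,1]$, let $h(z)$ be the smallest $\theta$ with $\sum_{j:\pi_j(t_j)\le\theta}x_j(t_j)\ge z$. Then

$$\int_0^1h(z)\,dz=\sum_jc_j(t_j)\le B.$$

The uniform bid $h(z)$ wins at least $z$ clicks, at a price of at most $h(z)$ each. A suitable mixture of this bid with the bid $0$ wins exactly $z$ clicks at cost at most $z\,h(z)$. Now draw $z$ from $[1/e,1]$ with density $1/z$. The expected profit is $1-1/e$, and the expected cost is at most $\int_{1/e}^1h(z)\,dz\le B$. Hence $\sigma(\mathrm{GSP}_1)\ge1-1/e$.

For the upper bound, let $L$ be a large integer and $N=\lfloor(1-1/e)L\rfloor$. Put $X(0)=0$ and $X(a)=1/(L-a)$ for $a\in[N]$. For each $a\in[N]$, create a first-price query that yields $\Delta X(a)$ clicks if its bid is at least $a$, and none otherwise. Use a single rank and the budget

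$$B=\sum_{a=1}^Na\,\Delta X(a)=NX(N)-\sum_{a=1}^{N-1}X(a).$$

Bidding $a$ on query $a$ shows that $\mathrm{Free}(M)\ge X(N)$. The uniform bid $a$ has profit $X(a)$ and cost $aX(a)$, and $LX(a)-aX(a)\le1$. Hence $\mathrm{Ord}(M)\le(1+B)/L$.

As $L\to\infty$, we have $LX(N)\to e$, $NX(N)\to e-1$ and $\sum_{a<N}X(a)\to1$. Therefore

$$\frac{\mathrm{Ord}(M)}{\mathrm{Free}(M)}\le\frac{1+B}{LX(N)}\longrightarrow1-\frac1e.\qquad\square$$
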